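# Multiaccess Channels with State Known to One Encoder: A Short Proof of the Inner Bound for Degraded Message Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a memoryless two-user multiaccess channel whose state sequence is revealed in advance to one encoder. Both encoders know a common message, and the uninformed encoder also has an individual message. We give a short, self-contained proof of the inner bound of Zaidi, Kotagiri, Laneman and Vandendorpe for the discrete memoryless case. The informed encoder uses a codeword whose index is at most a constant times its likelihood ratio, and the decoder maximizes likelihood divided by index. The analysis uses the union bound, Markov's inequality and the weak law of large numbers. It needs no typical sets, bin size, rate splitting or Poisson matching lemma. The same argument proves the Gaussian inner bound without quantization.

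## I. Introduction

We consider two encoders that share a multiaccess channel (MAC) governed by an i.i.d. state. The informed encoder sees the whole state sequence and a common message. The uninformed encoder sees the common message and an individual message. The receiver must recover both messages without seeing the state. The main theorem of Zaidi, Kotagiri, Laneman and Vandendorpe [1, Theorem 1] is an inner bound on the capacity region of this model. Our subject is its proof.

Coding with state information at the transmitter goes back to Shannon [2] for causal knowledge, and to Gel'fand and Pinsker [3] and Costa [4] for non-causal knowledge. MACs with one informed encoder are treated in [5] for independent messages, and in [6] for the case in which the informed encoder knows both messages. For the Gaussian version of the present model, Yang et al. [7] improve the outer bound of [1].

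The proof outlined in [1] splits the common message, fixes a bin size, and encodes and decodes by joint typicality. It then reduces five rate constraints by Fourier–Motzkin elimination. Its error analysis is deferred to a technical report, which we have not consulted. A delicate point in arguments of this type is that the encoder's choice depends on the codebook, so conditioning on that choice changes the law of the competing codewords; see [8].

Several general methods are now available. Lee and Chung [9] prove a unified coding theorem for networks. Yassaee, Aref and Gohari [10] keep the bins, but use stochastic encoders and decoders together with Jensen's inequality. Closest to the present work is that of Li and Anantharam [11]. They remove the bins by attaching Poisson arrival times to the codewords, and their decoder maximizes likelihood divided by arrival time. Their Poisson matching lemma controls the effect of the encoder's choice. For finite alphabets, Liu and Li [12] extend this method to auxiliary codewords that need not be decoded, as happens here. They use a further refinement lemma, in which candidates are weighted by the reciprocals of their ranks.

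In this paper, we take the layered codebook of [1] and the decoding metric of [11], and replace the $j$th arrival time by the integer $j$. The selected codeword then no longer has exactly the target law, but we never need its law. We take a union bound over *all the codewords that the encoder is allowed to use*. Their expected number is at most a constant $\lambda$, and one exists with probability at least $1-e^{1-\lambda}$. We therefore never condition on the encoder's choice, and the role of the covering, packing and matching lemmas passes to one fact: there are $\lfloor t\rfloor$ positive integers not exceeding $t\geq0$.

To our knowledge, this combination is new. The other ingredients are standard: the covering estimate $1-z\le e^{-z}$, the random-coding union bound [13], and non-unique decoding (see [14]). We also derive the Gaussian inner bound [1, Theorem 3]. For completeness, we include a routine proof of the discrete outer bound [1, Theorem 2]. The Gaussian outer bound is not treated.

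## II. Problem Setup

The channel $W_{Y|X_1,X_2,S}$ is memoryless, and the states $S_1,\dots,S_n$ are i.i.d. with law $Q_S$. For rates $R_c,R_1\ge0$, let $M_c=\lceil2^{nR_c}\rceil$ and $M_1=\lceil2^{nR_1}\rceil$. The messages $W_c\in\{1,\dots,M_c\}$ and $W_1\in\{1,\dots,M_1\}$ are uniform, and $W_c,W_1,S^n$ are independent.

A code consists of deterministic maps
$$X_1^n=\phi_1(W_c,W_1),\qquad X_2^n=\phi_2(W_c,S^n),\qquad(\hat W_c,\hat W_1)=\psi(Y^n).$$
Let $\varepsilon_n$ be the infimum of $\Pr[(\hat W_c,\hat W_1)\ne(W_c,W_1)]$ over all codes. The pair $(R_c,R_1)$ is achievable if $\varepsilon_n\to0$. The closure of the set of achievable pairs is the capacity region $\mathcal C$. Logarithms are to base 2.

## III. Discrete Memoryless Case

All alphabets in this section are finite.

### A. Inner Bound on the Capacity Region

**Definition 1.** We write $\mathcal P$ for the set of laws
$$Q_S\,P_{U_1}\,P_{X_1|U_1}\,P_{U_2|U_1,S}\,P_{X_2|U_1,U_2,S}\,W_{Y|X_1,X_2,S},\tag{1}$$
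where $U_1$ and $U_2$ take values in arbitrary finite sets.

**Theorem 1** (Zaidi et al. [1]). *The region $\mathcal C$ contains the closure of the set of non-negative pairs $(R_c,R_1)$ for which some law in $\mathcal P$ gives*
$$\begin{aligned}
R_1&<I(X_1;Y|U_1,U_2),\\
R_1&<I(X_1,U_2;Y|U_1)-I(U_2;S|U_1),\\
R_c+R_1&<I(X_1,U_1,U_2;Y)-I(U_2;S|U_1).
\end{aligned}\tag{2}$$

**Remark 1.** The statement in [1] admits only those laws in $\mathcal P$ that obey certain cardinality bounds and satisfy $I(U_2;Y|U_1,X_1)>I(U_2;S|U_1)$. Our proof uses neither restriction, so Theorem 1 contains that statement.

**Proof.** Fix a law in $\mathcal P$, rates satisfying (2), and a constant $\lambda\ge1$. Let $s,u,v,x,y$ denote length-$n$ blocks of $S,U_1,U_2,X_1,Y$, respectively. Let $p$ denote the $n$-fold product of (1), as well as its marginals and conditionals. Summing out the informed encoder's input gives
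$$p(s,u,v,x,y)=p(s)\,p(u)\,p(v|u,s)\,p(x|u)\,K(y|s,u,v,x),$$
where $K(y|s,u,v,x)=\sum_{x_2}P^n_{X_2|U_1,U_2,S}(x_2|u,v,s)\,W^n(y|x,x_2,s)$. In particular, $p(v,x|u)=p(v|u)p(x|u)$. Put
$$r=r(s,u,v)=\frac{p(v|u,s)}{p(v|u)},$$
with $r=0$ if the denominator vanishes.

For a random variable $T\geq0$ we have $\sum_{j\ge1}\mathbf 1\{j\le T\}=\lfloor T\rfloor$, and hence
$$\mathbb E T-1\;\le\;\sum_{j\ge1}\Pr[j\le T]\;\le\;\mathbb ET.\tag{3}$$

**Codebook Generation:** Independently for each common message $m$, draw $\mathbf U_m\sim p(u)$. Then, conditionally independently, draw
$$\mathbf X_{mk}\sim p(x|\mathbf U_m)\quad(1\le k\le M_1),\qquad \mathbf V_{mj}\sim p(v|\mathbf U_m)\quad(j=1,2,\dots).$$

**Encoding:** Let the messages be $(m,k)$ and the state block be $\mathbf S$. The uninformed encoder sends $\mathbf X_{mk}$. Call the index $j$ *admissible* if
$$j\le\lambda\,r(\mathbf S,\mathbf U_m,\mathbf V_{mj}).$$
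The informed encoder takes the smallest admissible index $J$, or $J=1$ if there is none. It sends an input drawn from $P^n_{X_2|U_1,U_2,S}(\cdot|\mathbf U_m,\mathbf V_{mJ},\mathbf S)$. These inputs are drawn in advance, one for each pair $(m,s)$, so every realization of the construction is a deterministic code.

**Decoding:** Given $y$, the decoder finds a triple $(m',j',k')$ that maximizes
$$\frac{p(y|\mathbf U_{m'},\mathbf V_{m'j'},\mathbf X_{m'k'})}{j'},$$
breaking ties by a fixed rule, and outputs $(m',k')$. The maximum exists because the numerators are bounded.

**Error Analysis:** Fix the transmitted pair $(m,k)$. For every $j$, use fresh randomness to draw
$$\mathbf Y_j\sim K(\cdot|\mathbf S,\mathbf U_m,\mathbf V_{mj},\mathbf X_{mk}).$$
This is the output that would result from using index $j$. Since $J$ is a function of the codebook and the state, we may take $\mathbf Y_J$ as the actual output. Let $A_j$ be the event that $j$ is admissible, and let $E_j$ be the event that the decoder errs on $\mathbf Y_j$. Averaged over the construction,
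$$\Pr[\text{error}]\le\Pr[\text{no index is admissible}]+\sum_{j\ge1}\Pr[A_j\cap E_j].\tag{4}$$

*Step 1: An admissible index exists with high probability.* Given $(\mathbf S,\mathbf U_m)=(s,u)$, the variables $r(s,u,\mathbf V_{mj})$ are i.i.d. with mean 1. The events $A_j$ are thus conditionally independent, and by (3) their conditional probabilities sum to at least $\lambda-1$. Since $1-z\le e^{-z}$, the first term of (4) is at most $e^{1-\lambda}$.

*Step 2: One fixed index.* For every $j$, the tuple $\mathbf T_j=(\mathbf S,\mathbf U_m,\mathbf V_{mj},\mathbf X_{mk},\mathbf Y_j)$ has the law
$$q(t)=p(s)\,p(u)\,p(v|u)\,p(x|u)\,K(y|s,u,v,x),\qquad t=(s,u,v,x,y).$$
Note that $rq=p$.

Condition on $\mathbf T_j=t$, where $q(t)>0$ and $j\le\lambda r$. Then $p(t)>0$, so $L=p(y|u,v,x)$ is positive. Because $j$ is a fixed index, all the other codewords keep the law with which they were generated, given $\mathbf U_m=u$.

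An error requires a triple $(m',j',k')$ with $(m',k')\ne(m,k)$ and
$$j'\le jL'/L,\qquad\text{where }L'=p(y|\mathbf U_{m'},\mathbf V_{m'j'},\mathbf X_{m'k'}).$$
We apply the union bound to three kinds of triples.

- If $m'=m$ and $j'=j$, then $\mathbb EL'=p(y|u,v)$. By Markov's inequality, these triples contribute at most $M_1\,p(y|u,v)/L$.
- If $m'=m$ and $j'\ne j$, then the law of $L'$ does not depend on $j'$, and $\mathbb EL'=p(y|u)$. Summing over $j'$ by (3), these triples contribute at most $jM_1\,p(y|u)/L$.
- If $m'\ne m$, then $\mathbb EL'=p(y)$. In the same way, these triples contribute at most $jM_cM_1\,p(y)/L$.

Since $j\le\lambda r$ and $\lambda\ge1$, we obtain $\Pr[E_j|\mathbf T_j=t]\le\min\{1,\lambda\Delta(t)\}$, where
$$\Delta(t)=\frac{M_1\,p(y|u,v)+rM_1\,p(y|u)+rM_cM_1\,p(y)}{p(y|u,v,x)}.\tag{5}$$

*Step 3: Summing over the indices.* Neither $q$ nor $\Delta$ depends on $j$, and a given $t$ is admissible for exactly $\lfloor\lambda r\rfloor$ indices. Using $rq=p$,
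$$\sum_{j\ge1}\Pr[A_j\cap E_j]\le\sum_tq(t)\,\lfloor\lambda r\rfloor\,\min\{1,\lambda\Delta(t)\}\le\lambda\,\mathbb E_p\min\{1,\lambda\Delta\}.$$
These bounds hold for every $(m,k)$, and some code does at least as well as the average. Therefore
$$\varepsilon_n\le e^{1-\lambda}+\lambda\,\mathbb E_p\min\{1,\lambda\Delta\}.\tag{6}$$

Under $p$ the letters are i.i.d. By the weak law of large numbers, $\frac1n\log$ of the three terms of (5) converge in probability to
$$\begin{gathered}
R_1-I(X_1;Y|U_1,U_2),\\
R_1+I(U_2;S|U_1)-I(X_1,U_2;Y|U_1),\\
R_c+R_1+I(U_2;S|U_1)-I(X_1,U_1,U_2;Y),
\end{gathered}$$
respectively. All three limits are negative by (2). Thus $\Delta\to0$ in probability, and (6) gives $\limsup_n\varepsilon_n\le e^{1-\lambda}$. Since $\lambda$ is arbitrary, $\varepsilon_n\to0$. Finally, $\mathcal C$ is closed by definition. ∎

**Remark 2.** The common message need not be split, because a triple with the correct messages and a wrong index $j'$ is not an error. Each of the three remaining kinds of triples gives one inequality of (2). The price of ignoring the encoder's choice is the presence of $\lambda$ in (6). This costs no rate, but we do not claim the finite-blocklength sharpness of [11].

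### B. Outer Bound on the Capacity Region

The companion bound follows from a standard Fano argument, for which we claim no novelty.

**Theorem 2** (Zaidi et al. [1]). *The region $\mathcal C$ lies in the closure of the set of pairs for which some law $Q_SP_{X_1}P_{X_2|X_1,S}W_{Y|X_1,X_2,S}$ gives*
$$R_1\le I(X_1;Y|S,X_2),\qquad R_c+R_1\le I(X_1,X_2;Y|S)-I(X_1;S|Y).$$

**Proof.** Take codes with vanishing error probability. Let $(S,X_1,X_2,Y)$ be the letters at an independent, uniformly chosen time. Their law has the stated form, because $X_1^n$ is independent of the i.i.d. sequence $S^n$.

Put $h=H(Y|X_1,X_2,S)$, so that $H(Y^n|W_c,W_1,S^n)=nh$. By Fano's inequality, and since conditioning reduces entropy,
$$nR_1-o(n)\le I(W_1;Y^n|W_c,S^n)\le n[H(Y|S,X_2)-h]=nI(X_1;Y|S,X_2).$$
Similarly,
$$\begin{aligned}
n(R_c+R_1)-o(n)&\le I(W_c,W_1;Y^n)\\
&=H(Y^n)-nh-H(S^n)+H(S^n|W_c,W_1,Y^n)\\
&\le n[H(Y)-h-H(S)+H(S|X_1,Y)]\\
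&=n[I(X_1,X_2;Y|S)-I(X_1;S|Y)].
\end{aligned}$$
Divide by $n$ and let $n\to\infty$. ∎

## IV. The Gaussian MAC

### A. Channel Model

Now let $Y_i=X_{1,i}+X_{2,i}+S_i+Z_i$. The states are i.i.d. $\mathcal N(0,Q)$. The noise is i.i.d. $\mathcal N(0,N)$ and independent of the states and the messages. For all messages and state sequences, the inputs must satisfy
$$\sum_{i=1}^nX_{1,i}^2\le nP_1,\qquad\sum_{i=1}^nX_{2,i}^2\le nP_2.$$
We assume $P_1,P_2,Q,N>0$ and write $\mathcal C_{\mathrm G}$ for the capacity region.

### B. Inner Bound on the Capacity Region

For $\theta\in[0,1]$, $\xi\in(0,1]$, $\rho\in[-\sqrt{1-\xi},0]$ and $\alpha\in\mathbb R$, define
$$\begin{aligned}
g&=\xi P_2,& b&=\sqrt{(1-\theta)P_1}+\sqrt{(1-\xi-\rho^2)P_2},\\
\tilde Q&=(\sqrt Q+\rho\sqrt{P_2})^2,& B&=g\tilde Q(1-\alpha)^2+N(g+\alpha^2\tilde Q).
\end{aligned}$$

**Theorem 3** (Zaidi et al. [1]). *For every such choice of parameters, $\mathcal C_{\mathrm G}$ contains all non-negative pairs with*
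$$\begin{aligned}
R_1&<\frac12\log\Big(1+\frac{\theta P_1(g+\alpha^2\tilde Q)}{B}\Big),\\
R_1&<\frac12\log\frac{g(g+\tilde Q+N+\theta P_1)}{B},\\
R_c+R_1&<\frac12\log\frac{g(g+\tilde Q+N+\theta P_1+b^2)}{B}.
\end{aligned}\tag{7}$$

**Remark 3.** These are the bounds of [1, Theorem 3], with the two logarithms of the sum-rate bound merged. The value $\xi=0$ is excluded there too, by the requirement that the logarithms be real.

**Proof.** The strict inequalities (7) persist when $P_1$ and $P_2$ are lowered slightly. It therefore suffices to achieve (7) under the relaxed power limits $P_1+\delta$ and $P_2+\delta$, for every $\delta>0$.

We use the generalized dirty paper distribution of [1]. Let $U_1,\tilde X,G,S,Z$ be independent zero-mean Gaussians with variances $1,\theta P_1,g,Q,N$. The variable $\tilde S=(1+\rho\sqrt{P_2/Q})S$ has variance $\tilde Q$. Set
$$\begin{aligned}
X_1&=\sqrt{(1-\theta)P_1}\,U_1+\tilde X,\qquad U_2=G+\alpha\tilde S,\\
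X_2&=\sqrt{(1-\xi-\rho^2)P_2}\,U_1+\rho\sqrt{P_2/Q}\,S+G.
\end{aligned}$$
This law has the form (1), the inputs have powers $P_1$ and $P_2$, and $X_2$ is a function of $(U_1,U_2,S)$. Moreover,
$$Y=bU_1+\tilde X+G+\tilde S+Z=bU_1+\tilde X+U_2+(1-\alpha)\tilde S+Z.$$
Since $\operatorname{Var}(\tilde S|U_2)=g\tilde Q/(g+\alpha^2\tilde Q)$, we have
$$\begin{aligned}
\operatorname{Var}(Y|U_1,U_2,X_1)&=\frac{B}{g+\alpha^2\tilde Q},&\operatorname{Var}(Y|U_1,U_2)&=\frac{B}{g+\alpha^2\tilde Q}+\theta P_1,\\
\operatorname{Var}(Y|U_1)&=g+\tilde Q+N+\theta P_1,&\operatorname{Var}(Y)&=g+\tilde Q+N+\theta P_1+b^2.
\end{aligned}$$
Also, $I(U_2;S|U_1)=\frac12\log\big((g+\alpha^2\tilde Q)/g\big)$. With these values, (2) becomes (7).

The code of Section III-A and the quantity $\Delta$ evaluate only laws of $v$ and $y$. These have positive bounded densities because $g,N>0$. The single-letter log-likelihood ratios are quadratic in Gaussian variables, and hence integrable. The proof of Theorem 1 therefore applies, with an integral in place of the sum over $t$.

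To enforce the power limits, let an encoder send the zero block whenever its intended input exceeds its relaxed limit. Let $F$ be the set of tuples $t$ for which either intended input does so. Keep $\mathbf Y_j$ as the output for the intended inputs, and enlarge $E_j$ to $E_j\cup\{\mathbf T_j\in F\}$. Then (4) holds for the modified code, and Step 3 adds at most $\lambda\,p(F)$ to (6). By the weak law of large numbers, $p(F)\to0$. ∎
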